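# Mobility edges are the singular points of the number variance of Gaussian diluted Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal I_N(x)$ count the eigenvalues below $x>0$ of a diluted Wishart matrix with Gaussian nonzero entries, fixed mean degree and fixed aspect ratio. We prove that its mean and variance, divided by $N$, converge for every $x$. The limiting mean is real-analytic on $(0,\infty)$. The limiting variance fails to be real-analytic exactly at the mobility edges, the boundary points of the absolutely continuous phase of the limiting tree. Such edges exist when the mean degree is large. The mechanism is that the replica formula of Pérez Castillo and Metz for the variance has two branches. The regularized branch is exact, and the branch built from real cavity fields is analytic. Their difference is a sum of squares, which is positive precisely in the extended phase and vanishes faster than any power at its boundary.

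## I. Introduction

A basic step in the analysis of high-dimensional data is to count the eigenvalues of a sample covariance matrix on either side of a threshold. To judge whether the count is significant, one needs its fluctuations in a null model. For the classical Wishart ensemble the Coulomb gas method supplies them, and the variance grows like $\ln N$ [1].

When each measurement involves only a few variables, the natural null model is a diluted Wishart matrix, whose joint eigenvalue distribution is not known. Following replica calculations for random graphs [2,3], Pérez Castillo and Metz [4] derived the cumulant generating function of $\mathcal I_N(x)$ for this ensemble and obtained a variance of order $N$. They also observed that their equations can have different solutions, depending on whether the initial fields are real or complex. The replica method has since been extended to the whole counting function [5].

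One motive for this programme is to detect Anderson localization from eigenvalues alone [2,3,6]. The mean density of states is not expected to notice a mobility edge [7,8]. The usual remedy is to study fluctuations in a shrinking energy window, as with the level compressibility of [6]. This leaves open whether a macroscopic count such as $\mathcal I_N(x)$ undergoes a phase transition at all.

On the rigorous side, central limit theorems are known for smooth spectral statistics of sparse matrices [9,10]. Extended states have been constructed on regular and Galton–Watson trees [11–13]. Mobility edges have been established for the Anderson model on regular trees and graphs of large degree [14,15]. We know of no earlier theorem identifying mobility edges with singularities of a macroscopic eigenvalue statistic.

Here we prove such a theorem for Gaussian weights, at every mean degree and aspect ratio. The first cumulant of $\mathcal I_N(x)$ is analytic, and the singular points of the second are exactly the mobility edges. We also prove the variance formula of [4] and determine when it may be evaluated on real fields.

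Section II defines the model, Section III states the results, and Section IV discusses their scope. The proofs occupy five appendices.

## II. Random matrix model and general setting

Fix $\alpha,d>0$ and let $P=\lfloor\alpha N\rfloor$. The entries of the $N\times P$ matrix $\xi$ are independent. Each is standard Gaussian with probability $d/N$, and zero otherwise. Let $\mathcal I_N(x)$ count the eigenvalues of $M=\xi\xi^T/d$ below $x>0$. We study

$$\kappa_1(x)=\lim_{N\to\infty}\frac{\mathbb E\,\mathcal I_N(x)}N,\qquad \kappa_2(x)=\lim_{N\to\infty}\frac{\operatorname{Var}\mathcal I_N(x)}N .$$

The matrix

$$H=\frac1{\sqrt{dx}}\begin{pmatrix}0&\xi\\ \xi^T&0\end{pmatrix}$$

has exactly $P+\mathcal I_N(x)$ eigenvalues below $1$. It defines a weighted bipartite graph. Rows have type $s=1$, columns have type $s=2$, and $\bar s$ denotes the other type. Put

$$n_1=1,\quad n_2=\alpha,\qquad c_1=\alpha d,\quad c_2=d,\qquad c=c_1c_2 .$$

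The weight $a=H_{vw}^2$ of an edge has density $p_x(a)=\sqrt{dx/(2\pi a)}\,e^{-dxa/2}$.

The local limit of the graph is a weighted tree $T$, in which a vertex of type $s$ has a Poisson$(c_s)$ number of children of type $\bar s$. Each vertex $v$, including the root, carries an independent weight $a_v$ on the edge above it. The cavity equations are

$$B_v=z+\sum_{w\text{ child of }v}\Gamma_w,\qquad \Gamma_v=-\frac{a_v}{B_v},\qquad z=1+i\epsilon. \tag{1}$$

We call $\Gamma_v$ the message of $v$.

For $\epsilon>0$, let $-1/B_v^\epsilon$ be the diagonal resolvent entry at $v$ of the subtree rooted at $v$. These variables solve (1) in the upper half-plane $\mathbb H$. We write $B_s^\epsilon$ for the value at a root of type $s$.

For $\epsilon=0$, we show in Appendix A that (1) has exactly one solution in law with real messages. Denote its message laws by $\nu_1,\nu_2$. Kolmogorov's theorem gives a *real process* on $T$ that satisfies (1) at every vertex. In this process the messages of each generation are independent with these laws, given the tree above them. We write $B_s=B_s^0$ and $\Gamma_s$ for its root values.

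The real process may contain randomness beyond that of $T$, a property called non-endogeny in [16].

**Definition.** The point $x$ is *extended* if $\Gamma_1$ is not almost surely a function of $T$. Let $\mathcal E$ be the set of extended points. A *mobility edge* is a boundary point of $\mathcal E$ in $(0,\infty)$.

This definition applies to every $x$. Theorem 3 shows that it agrees almost everywhere with the usual spectral one.

Let $\phi(B)=1-\pi^{-1}\arg B$, so that $\phi(B)=\mathbf 1_{B>0}$ for real $B$. Join two independent trees of types 1 and 2 by an edge of independent weight $a$, and set

$$\phi_e^\epsilon=\phi\big(B_1^\epsilon-a/B_2^\epsilon\big)-\phi(B_1^\epsilon).$$

For $\epsilon\ge0$ define

$$\mathcal V_\epsilon(x)=\sum_s n_s\operatorname{Var}\phi(B_s^\epsilon)-\alpha d\,\mathbb E(\phi_e^\epsilon)^2. \tag{2}$$

This is the second-cumulant formula of [4], written symmetrically in rows and columns, up to the placement of the regulator and the overall sign printed there. On the real solution it reads

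$$\mathcal V_0(x)=\sum_s n_s\,\mathbb P(B_s>0)\,\mathbb P(B_s<0)-\alpha d\;\mathbb P(0<B_1B_2<a). \tag{3}$$

## III. Results

All statements concern the Gaussian model of Section II, with arbitrary fixed $\alpha,d>0$.

**Theorem 1.** *The limits $\kappa_1(x)$ and $\kappa_2(x)$ exist for every $x>0$. The function $\kappa_1$ is real-analytic on $(0,\infty)$. The function $\kappa_2$ is real-analytic at $x$ if and only if $x$ is not a mobility edge.*

The singular part has an exact expression. Given $T$, the real messages of the children of the root are independent. Hoeffding's orthogonal decomposition therefore gives

$$\operatorname{Var}(\phi(B_s)\mid T)=\sum_{A\ne\emptyset}V_A ,$$

where $A$ ranges over sets of children and $V_A\ge0$ is the squared norm of the component that involves exactly the messages in $A$. Put $W_{s,j}=\mathbb E\sum_{|A|=j}V_A$.

**Theorem 2.** *The function $\mathcal V_0$ is real-analytic on $(0,\infty)$. For every $x>0$,*

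$$\kappa_2(x)=\lim_{\epsilon\downarrow0}\mathcal V_\epsilon(x)=\mathcal V_0(x)+D(x),\qquad D=\sum_s n_s\sum_{j\ge3}\Big(\frac j2-1\Big)W_{s,j}. \tag{4}$$

*We have $D>0$ on $\mathcal E$ and $D=0$ off $\mathcal E$. For each mobility edge $x_c$ there are $b,C>0$ such that, near $x_c$,*

$$0\le D(x)\le C\exp\big(-b\,|x-x_c|^{-1/2}\big). \tag{5}$$

Thus one may set $\epsilon=0$ and use real fields in (2) exactly when $x$ is not extended. At a mobility edge, $\kappa_2$ has an asymptotic power series that converges, but its sum is strictly smaller than $\kappa_2$ at nearby extended points.

To locate the edges, define the random Möbius maps

$$g_s(t)=-\frac{a}{B_s+t},$$

with $a$ and $B_s$ independent. Let $g^{(n)}$ be the composition of $n$ independent copies of $g_1\circ g_2$, and let $\check g$ be the inverse of $g^{(1)}$. Let $\Lambda(x)$ be the spectral radius on $L^2(\mathbb R)$ of

$$\psi\longmapsto c\,\mathbb E\big[\,|\check g'|^{1/2}\,\psi\circ\check g\,\big].$$

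**Theorem 3.** *The function $\Lambda$ is real-analytic, tends to zero as $x\to\infty$, and satisfies $\mathcal E=\{\Lambda>1\}$. For Lebesgue-almost every $x$,*

$$x\in\mathcal E\iff\mathbb P\Big(\lim_{\epsilon\downarrow0}\operatorname{Im}B_1^\epsilon>0\Big)>0. \tag{6}$$

*If $d\ge d_0(\alpha)$, then $\mathcal E$ is nonempty, so a mobility edge exists.*

The right side of (6) says that the tree with hopping amplitudes $\xi/\sqrt d$ has positive mean absolutely continuous spectral density at $\sqrt x$. The theorem implies that $\mathcal E$ is open and bounded, and that its edges are discrete in $(0,\infty)$. The condition $\Lambda>1$ is the criterion of Abou-Chacra, Thouless and Anderson [17] for this model; related rigorous criteria appear in [11,14]. The exponent in (5) is the one predicted for the order parameter on trees and sparse matrices [18].

**Corollary.** *The restriction of $\kappa_2$ to large $x$ continues analytically to all of $(0,\infty)$. The extended phase is exactly the set on which $\kappa_2$ exceeds this continuation.*

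Theorem 1 follows from these results. Appendix B gives the limits and the analyticity of $\kappa_1$. Outside the closure of $\mathcal E$ we have $\kappa_2=\mathcal V_0$, which is analytic. At a mobility edge, $D$ vanishes to infinite order without vanishing identically nearby, so it is not analytic. Finally, Appendix E proves that $\kappa_2$ is analytic inside $\mathcal E$.

## IV. Conclusion

For Gaussian diluted Wishart matrices, the mobility edge is a singularity of infinite order in the fluctuations of a macroscopic eigenvalue count. It is invisible in the mean and appears in the variance. Formula (4) traces it to interactions among three or more branches of the tree, since the one-branch and two-branch contributions cancel between vertices and edges.

The phases here are defined on the limiting tree, and we make no claim about eigenvectors of the finite matrix. We prove no lower bound matching (5). The proofs use the Gaussian weights; for the unit weights simulated in [4], spectral atoms already make $\kappa_1$ discontinuous. It would be interesting to extend (4) to higher cumulants and to the rate function.

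## Appendix A: The real solution of the cavity equations

Throughout, $b$ and $C$ are positive constants that may depend on the parameters, and $0\le\epsilon\le1$.

We often use Mecke's formula: the expected sum over the children of a vertex of type $s$ is $c_s$ times the expectation with one independent child added. By iteration, an expected sum over generation $2n$ of a type-1 tree becomes $c^n$ times an expectation over a path with independent side trees. Messages travel up this path by the map $g^{(n)}$.

### 1. Four tools

**Moment bounds.** At a vertex with $k\ge1$ children, factor out the sum of their weights. This gives $B=z+Y\omega$, where $Y\sim\chi_k^2$ is independent of $\omega\in\overline{\mathbb H}$. The density of $\log Y$ is at most $C\sqrt k$, so

$$\mathbb P\big(|1+Y\operatorname{Re}\omega|\le\eta\big)\le C\sqrt k\,\eta\qquad(\eta>0). \tag{A1}$$

Consequently, every solution in law of (1) satisfies, for $0<\theta<1$,

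$$\mathbb E|B_s|^{-\theta}\le C_\theta(1+c_s)^{\theta/2},\qquad \mathbb E|B_s-z|^\theta\le C_\theta\frac{(1+c_s)(1+c_{\bar s})^{\theta/2}}{(dx)^{\theta}}. \tag{A2}$$

Here $C_\theta$ depends only on $\theta$. The second bound follows from the first by subadditivity of $|\cdot|^\theta$. The same proof allows one extra child at each vertex.

**Cauchy laws.** For $\zeta\in\mathbb H$, let $\gamma_\zeta$ be the Cauchy law with centre $\operatorname{Re}\zeta$ and width $\operatorname{Im}\zeta$. For real $\zeta$, let it be the point mass. *Sweeping* a value $\zeta$ means replacing it by a sample from $\gamma_\zeta$. Sweeping preserves expectations of bounded harmonic functions. It commutes with independent sums and with $\zeta\mapsto-a/\zeta$. This device goes back to Lloyd [19]; see [20] for its use on trees.

A *tail* is a pendant path of two vertices. Its message is $-a/(z-a'/z)$. For each $y>0$ there is $\delta>0$, independent of $\epsilon$ and locally uniform in $y$, such that

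$$\text{the swept law of a tail message is at least }\delta\,\gamma_{iy}. \tag{A3}$$

Indeed, the swept message has the law of $-a/\beta$, where $\beta=1+\epsilon t_1-a'/(1+\epsilon t_2)$ and $t_1,t_2$ are independent standard Cauchy variables. On $\{|t_1|,|t_2|\le\frac12\}$, the density of $\beta$ is bounded below on $[-\frac14,\frac14]$. The density of $-a/\beta$ at $t$ is then at least

$$b\int_0^{1/4}p_x(|t|\beta)\,\beta\,d\beta\ \ge\ \frac{b'}{1+t^2}.$$

In particular, every real solution has $\nu_s\ge b\gamma_i$, and the law of $B_s$ has a component with everywhere positive density.

**Compactness.** Let $\mathsf G=PSL_2(\mathbb R)$. For a real solution, $g^{(2)}$ has a density on $\mathsf G$. To see this, let $f$ be the composition of its first three maps, with parameters $(a',B')$, $(a'',B'')$, $(a''',B''')$. Then

$$f(-B''')=-\frac{a'}{B'},\qquad f(\infty)=-\frac{a'}{B'-a''/B''},\qquad f^{-1}(0)=\frac{a'''}{B''}-B'''.$$

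Given the $B$'s, the map from the three weights to $f$ thus has a rational inverse, which proves the claim.

Averaging the action of $\mathsf G$ on the circle $\mathbb R\cup\{\infty\}$ against a continuous compactly supported density gives an operator with a continuous kernel. By approximation, averaging against any density gives a compact operator. This applies to the action on measures, to the unitary action on $L^2$, and to the action of $\mathsf G^2$ on measures on the torus.

**A spectral remark.** Suppose an operator $\mathsf L$ has essential spectral radius less than one. Let $\Pi$ be its finite-rank spectral projection for $|\lambda|\ge1$. Then

$$\langle\mathsf L^nm,h\rangle\to0\quad\Longrightarrow\quad\langle\Pi m,h\rangle=0. \tag{A4}$$

Indeed, $\langle\mathsf L^n\Pi m,h\rangle$ is a finite sum of polynomials in $n$ times $\lambda^n$ with $|\lambda|\ge1$. It can tend to zero only if it vanishes identically.

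### 2. Uniqueness and analyticity

Let $\mathcal T$ denote two steps of (1) at $\epsilon=0$, acting on laws of type-1 messages. The Poisson series extends it to an analytic map on $L^1(\mathbb R)$. It is also analytic in the parameters $(c_1,c_2,dx)$, which we vary independently here, because $p_x$ is analytic with values in $L^1$. Its derivative at a real solution is

$$\mathsf Lm=c\,\mathbb E\,g^{(1)}_*m .$$

**Proposition A.** *For $c_1,c_2\ge0$ and $dx>0$ there is exactly one real solution. It is analytic in the parameters in total variation. On the space $L^1_0$ of densities of zero mass, $\mathsf L$ has spectral radius less than one.*

*Proof.* We first prove the last assertion for an arbitrary real solution. We may assume $c>0$. Since $\mathsf L^2$ is compact, (A4) applies. The measures $m=\gamma_\zeta-\gamma_{\zeta'}$ with $\zeta,\zeta'\in\mathbb H$ span a dense subspace of $L_0^1$. The functions $h(t)=-1/(t+\omega)$ with $\omega\in\mathbb H$, together with their conjugates, separate measures. It therefore suffices to show that $\langle\mathsf L^km,h\rangle\to0$ for these choices.

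By (A3), we can mark some tails as *leads* so that a subtree is a lead with a fixed probability $\delta'>0$, and the message of a lead has law $\gamma_i$. Replace the messages of all leads in generations $1,\dots,2n$ by $i$, and recompute the messages above them. Call the new root message $\tilde\Gamma$. Iterating $\operatorname{Im}(-a/B)=|a/B^2|\operatorname{Im}B$ gives

$$\sum_{\text{replaced leads }v}\Big|\frac{\partial h(\tilde\Gamma)}{\partial\Gamma_v}\Big|=\operatorname{Im}h(\tilde\Gamma)\le\frac1{\operatorname{Im}\omega}.$$

By Mecke's formula, generation $2k$ contributes $\delta'c^k\,\mathbb E|f_k'(i)|$ to the expectation of the left side. Here $f_k(\zeta)$ is the value of $h$ at the root when a path of length $2k$ with modified side trees receives the message $\zeta$.

The map $f_k$ is a Möbius map bounded on $\mathbb H$, so its pole lies in the lower half-plane. Hence $|f_k(\zeta)-f_k(\zeta')|\le C_{\zeta,\zeta'}|f_k'(i)|$. Sweeping the leads back gives $\mathbb Ef_k(\zeta)=\mathbb Eh(g^{(k)}\zeta)$. Thus $\sum_{k=1}^n|\langle\mathsf L^km,h\rangle|$ is bounded uniformly in $n$, as required.

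Every real solution is therefore an attracting fixed point of $\mathcal T$ among densities of mass one. By the implicit function theorem it has a locally unique analytic continuation in the parameters. For real parameters the continuation is a probability law, being a limit of iterates of one.

The solutions are precompact in $L^1$, locally uniformly in the parameters. Indeed, $\log|\Gamma|=\log a-\log|B|$, where the first term has a fixed density and the second is tight by (A2). The number of solutions is thus finite and locally constant. It equals one for $c<1$, where the tree is finite, and hence everywhere. ∎

By (3), $\mathcal V_0$ is real-analytic.

### 3. The weak limit as $\epsilon\downarrow0$

Let $\psi$ be bounded, harmonic on $\mathbb H$, and continuous on $\overline{\mathbb H}\setminus\{0\}$. Then

$$\psi(B_s^\epsilon)\longrightarrow\mathbb E[\psi(B_s)\mid T]\quad\text{weakly in }L^2. \tag{A5}$$

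To prove this, note that the laws of $B_s^\epsilon$ are tight in $\overline{\mathbb H}\setminus\{0\}$ by (A2). Any subsequential limit solves (1) at $\epsilon=0$, so its sweeping is the unique real solution. Test (A5) against a bounded function of the tree above generation $k$. Pass to the limit in the independent messages of that generation, and then sweep them. This gives the required limit, and such test functions are dense.

For almost every $x$, Fatou's theorem and Fubini's theorem show that $B_1^\epsilon$ has an almost sure limit $B_1^{0+}$. By (A5), the law of $B_1$ given $T$ is then $\gamma_{B_1^{0+}}$. This law is a point mass exactly when $B_1^{0+}$ is real, which proves (6).

## Appendix B: Derivation of the first two cumulants

We use the standard local convergence of resolvents [21]. Balls of fixed radius in the graph of $H$ converge in total variation to those of $T$. For fixed $\epsilon>0$, a diagonal resolvent entry can be approximated arbitrarily well in mean by a function of such a ball, simultaneously on $T$ and for all large $N$.

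### 1. Regularization and the mean

Put $G=(H-z)^{-1}$ and $B_v^\epsilon=-1/G_{vv}$. Let $F_\epsilon=\sum_\lambda\phi(z-\lambda)$, summed over the eigenvalues of $H$, and let $F_0=P+\mathcal I_N(x)$. If $F^{(v)}_\epsilon$ refers to $H$ with $v$ deleted, Cramer's rule and interlacing give

$$F_\epsilon-F_\epsilon^{(v)}=\phi(B_v^\epsilon). \tag{B1}$$

The Schur complement again has the form $B_v^\epsilon=z+Y\omega$. The function $\omega\mapsto\mathbb E_Y\operatorname{Im}[-1/(z+Y\omega)]$ is bounded and harmonic on $\mathbb H$. On $\mathbb R$ it is at most $C\sqrt k$, by (A1). We obtain the Wegner bound

$$\mathbb E\operatorname{Im}G_{vv}\le C. \tag{B2}$$

The same proof applies when a term $-iy$, with $y>0$, is added to one diagonal entry of $H$.

By (B2), the expected number of eigenvalues within $\eta$ of $1$ is at most $CN\eta$. Hence $\mathbb E|F_\epsilon-F_0|\le CN\sqrt\epsilon$. With $\epsilon_N=N^{-6}$, it follows that $\mathbb E|F_{\epsilon_N}-F_0|^2\to0$.

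Now retain each vertex with probability $t$ and differentiate $\mathbb EF_\epsilon$ in $t$. Equations (B1) and (A5) give

$$\kappa_1(x)=-\alpha+\sum_sn_s\int_0^1\mathbb P_t(B_s>0)\,dt,$$

where $\mathbb P_t$ has offspring means $tc_s$ and the same weights. This is analytic in $x$ by Proposition A.

### 2. Two ways of revealing the matrix

Put each vertex in a set $U$ with probability $r$, and open each row–column pair with probability $t$, all independently. Let $S$ be the set of open pairs inside $U$. For a function $f$ of $H$, let $V(r,t)$ be the average over $S$ of $\operatorname{Var}\mathbb E[f\mid H_S]$.

By Russo's formula, $\partial_rV$ is a sum over vertices, and $\partial_tV$ a sum over pairs, of averaged increments

$$\big\|\mathbb E[f\mid H_{S'}]\big\|_2^2-\big\|\mathbb E[f\mid H_S]\big\|_2^2. \tag{B3}$$

Here $S'$ and $S$ are the revealed sets with and without the vertex or pair in question. If all pairs of $S'\setminus S$ contain $v$, then (B3) is unchanged on subtracting from $f$ a function that does not involve the entries at $v$. For $f=F_\epsilon$ we may therefore replace $f$ by $\phi(B_v^\epsilon)$.

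Let $\mathcal C_r$ be the weighted cluster of the root of $T$ under percolation with parameter $r$. For the joined tree, it consists of the joining edge and the clusters of both roots. For $\epsilon\ge0$ set

$$A_\epsilon(r)=\sum_sn_s\operatorname{Var}\mathbb E[\phi(B_s^\epsilon)\mid\mathcal C_r],\qquad J_\epsilon(r)=\alpha d\,\big\|\mathbb E[\phi_e^\epsilon\mid\mathcal C_r]\big\|_2^2.$$

For $f=F_\epsilon$ and fixed $\epsilon>0$, we have the bounded convergence

$$N^{-1}\partial_rV(r,1)\to A_\epsilon(r),\qquad N^{-1}\partial_tV(r,t)\to r^2J_\epsilon(rt).$$

To check this, write each squared conditional expectation as a product over two copies of $H$ that share the revealed entries. Locally, the two copies share the revealed cluster and have independent Poisson branches attached to it. For the second limit, there are $NP$ pairs. Each lies in $U$ with probability $r^2$ and carries an edge with probability $d/N$, and inserting that edge changes $F_\epsilon$ by $\phi_e^\epsilon$ in the limit.

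Since $V(0,1)=V(r,0)=0$, integrating in the two ways gives

$$\lim_N\frac{V(r,1)}N=\int_0^rA_\epsilon=r\int_0^rJ_\epsilon. \tag{B4}$$

### 3. Removing the regulator

Let $\mathcal H_r$ be generated by $U$, the unweighted graph, and the entries inside $U$.

**Lemma B.** *Fix $0<r<1$ and a type $s$. Choose $v$ uniformly from the set $U_s$ of type-$s$ vertices of $U$, and include $v$ in $\mathcal H_r$. Then*

$$\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\epsilon_N\le\epsilon'\le\epsilon}\ \mathbb E\Big|\mathbb E\big[\phi(B_v^\epsilon)-\phi(B_v^{\epsilon'})\mid\mathcal H_r\big]\Big|=0.$$

*Proof.* For $y>0$ let $R=(H-z-iy\,e_ve_v^T)^{-1}$. Then

$$R_{vv}=-\frac1{B_v^\epsilon+iy},\qquad \partial_\epsilon R_{vv}=i\sum_wR_{vw}^2 .$$

Consider the tails that lie outside $U$ and are attached to $U_s$. Their weights are independent of $\mathcal H_r$. The event $\Omega\in\mathcal H_r$ that there are at least $bN$ of them has probability tending to one.

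Fix $w$, and eliminate by Schur complement all these tails except one that contains $w$. Both $R_{vw}^2$ and $R_{ww}$ are bounded holomorphic functions of the eliminated messages. By (A3), their conditional expectations are unchanged if each message is replaced by an independent variable that equals $iy$ with probability $\delta$ and has a suitable real law otherwise. The new resolvent is

$$\tilde R=\Big(\tilde H-z-iy\sum_{j=0}^ke_{v_j}e_{v_j}^T\Big)^{-1}.$$

Here $\tilde H$ is real symmetric, $v_0=v$, and $v_1,\dots,v_k$ are the attachment points of the tails with message $iy$. The resolvent identity gives

$$y\sum_{j=0}^k|\tilde R_{v_jw}|^2\le\operatorname{Im}\tilde R_{ww}.$$

Moving attachment points within $U_s$ does not change the collection of tails. So, given everything else, $v_0,\dots,v_k$ are independent and uniform on $U_s$. On $\Omega$ we have $k\ge b'N$ except with exponentially small probability. By exchangeability and (B2), for $\epsilon\ge\epsilon_N$,

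$$\mathbb E\big[|\tilde R_{vw}|^2;\Omega\big]\le\mathbb E\Big[\frac{\operatorname{Im}\tilde R_{ww}}{y(k+1)};\Omega\Big]\le\frac CN.$$

This step resembles the pinning lemma of [22]. Sum over $w$ and integrate in $\epsilon$. Locally uniformly in $y>0$, we get

$$\mathbb E\Big|\mathbb E\Big[\frac1{B_v^\epsilon+iy}-\frac1{B_v^{\epsilon'}+iy}\,\Big|\,\mathcal H_r\Big]\Big|\le C\epsilon+o_N(1). \tag{B5}$$

It remains to use

$$\phi(B)=\frac12+\frac1\pi\int_0^\infty\operatorname{Re}\frac{1}{B+iy}\,dy.$$

Restricting the integral to $[\eta,1/\eta]$ causes an error of at most $C(|\theta_1|+|\theta_2|)$, where $\theta_1=i\eta/(B+i\eta)$ and $\theta_2=B/(B+i/\eta)$. Both satisfy $|\theta_j|^2\le\operatorname{Re}\theta_j$. By (B5), $\mathbb E\operatorname{Re}\theta_j$ at $\epsilon'$ is within $C_\eta\epsilon+o_N(1)$ of its value on the tree at $\epsilon$. By (A2), that value tends to zero with $\eta$, uniformly in $\epsilon$. Let $N\to\infty$, then $\epsilon\to0$, then $\eta\to0$. ∎

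Apply the vertex formula (B3) at $t=1$ to $f=F_\epsilon-F_{\epsilon_N}$. The revealed entries are $\mathcal H_r$-measurable. Lemma B and dominated convergence in $r$ therefore give

$$\lim_{\epsilon\downarrow0}\limsup_N N^{-1}\operatorname{Var}(F_\epsilon-F_0)=0.$$

By (B4), $\kappa_2$ exists and equals $\lim_{\epsilon\downarrow0}\int_0^1J_\epsilon$.

Next take $N\to\infty$ in Lemma B with $\epsilon'$ fixed. On the tree with its root in $U$, the family $\mathbb E[\phi(B_s^\epsilon)\mid\mathcal H_r]$ is then Cauchy in $L^1$. By (A5) its limit is $\mathbb E[\phi(B_s)\mid\mathcal H_r]$. The same holds for the joined tree, whose law is that of the type-1 tree biased by its root degree. We may realize $\mathcal C_r$ as the root cluster in $U$. Hence $A_\epsilon(r)\to A_0(r)$ and $J_\epsilon(r)\to J_0(r)$ for $0<r<1$, and the second equality in (B4) also holds at $\epsilon=0$.

By martingale convergence, $A_\epsilon$ and $J_\epsilon$ are left-continuous at $r=1$. Differentiating (B4) there gives $\int_0^1J_\epsilon=A_\epsilon(1)-J_\epsilon(1)$ for all $\epsilon\ge0$. For $\epsilon>0$ the right side is $\mathcal V_\epsilon$. We conclude that

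$$\kappa_2=\lim_{\epsilon\downarrow0}\mathcal V_\epsilon=\sum_sn_s\operatorname{Var}\mathbb E[\phi(B_s)\mid T]-\alpha d\,\big\|\mathbb E[\phi_e^0\mid T]\big\|_2^2, \tag{B6}$$

where $T$ in the last term is the joined tree.

## Appendix C: The difference between the two branches

Subtracting (2) at $\epsilon=0$ from (B6) gives

$$D=\alpha d\,\mathbb E\operatorname{Var}(\phi_e^0\mid T)-\sum_sn_s\sum_{j\ge1}W_{s,j}. \tag{C1}$$

The variable $\phi_e^0=-\operatorname{sgn}(B_1)\mathbf 1_{0<B_1B_2<a}$ is symmetric in $B_1$ and $B_2$, which are independent given $T$. Its Hoeffding decomposition yields $\mathbb E\operatorname{Var}(\phi_e^0\mid T)=Y_1+Y_2+Y_{12}$.

Apply Mecke's formula at a root of type $s$. After one child is added, the root variable is $\phi(B_s)+\phi_e^0$, and only the second term depends on the new message. Therefore

$$W_{s,1}=c_sY_{\bar s},\qquad\sum_{j\ge1}jW_{s,j}=c_s(Y_{\bar s}+Y_{12}).$$

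Since $n_sc_s=\alpha d$, it follows that

$$\alpha d\,(Y_1+Y_2)=\sum_sn_sW_{s,1},\qquad \alpha d\,Y_{12}=n_s\sum_{j\ge2}jW_{s,j}\quad(s=1,2). \tag{C2}$$

Average the second identity over the two types and insert both into (C1). The terms $j=1,2$ cancel, which proves (4).

If the messages of one type are functions of $T$, then so are those of the other, by (1). Thus $D=0$ off $\mathcal E$.

Suppose now that $x\in\mathcal E$. Consider a root with four children: three arbitrary ones and a tail. The tail message $t$ is a function of $T$ and has a positive density on $\mathbb R$. For the set $A$ of the first three children,

$$V_A=\tfrac18\,\mathbb E\big[(\Delta_1\Delta_2\Delta_3\,\phi(B))^2\mid T\big].$$

Here $\Delta_j$ is the difference obtained by replacing the $j$th message by a conditionally independent copy. With positive probability, all three messages differ from their copies. The triple difference is then a signed sum of eight step functions of $t$ with a unique leftmost jump, so it is nonzero on an interval. Hence $W_{s,3}>0$ and $D>0$.

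We also record an upper bound. Let $\Gamma_1'$ be a copy of $\Gamma_1$ that is conditionally independent given $T$, and let $k$ be the root degree. By (4), (C2) and the Cauchy–Schwarz inequality,

$$D\le\alpha d\,Y_{12}\le\mathbb E\big[k\operatorname{Var}(\phi(B_1)\mid T)\big]\le C\,\mathbb P(\Gamma_1\Gamma_1'<0)^{1/2}. \tag{C3}$$

## Appendix D: The phase diagram and the behaviour at an edge

We decide endogeny by a linear criterion, as Warren did for finite state spaces [23]. The analysis on the hyperbolic plane uses Herz's majorization principle [24] and the perturbative method of [25].

Let $\ell(\zeta)$ be the hyperbolic distance from $i$ to $\zeta$, and put $\ell(g)=\ell(gi)$. Let $\chi_R$ be the indicator of $\{\ell\le R\}$, and let $d\mathrm{vol}$ be hyperbolic area. Write

$$k_\zeta=\frac{d\gamma_\zeta}{d\gamma_i},\qquad j(g,t)=|g'(t)|\frac{1+t^2}{1+g(t)^2}.$$

Then $\min k_\zeta=e^{-\ell(\zeta)}$, $|\log j(g,t)|\le\ell(g)$, and $k_\zeta(t)=k_{g\zeta}(gt)\,j(g,t)$.

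### 1. Transfer operators

On $L^2(\mathbb H,d\mathrm{vol})$ and $L^2(\gamma_i)$, respectively, define

$$\mathcal Lf(\zeta)=c\,\mathbb Ef(\check g\zeta),\qquad K_\sigma\psi(t)=c\,\mathbb E\big[j(\check g,t)^{1/2+\sigma}\psi(\check gt)\big].$$

The operator $K_0$ is unitarily equivalent to the one defining $\Lambda$. By Appendix A, its kernel is positive almost everywhere and its square is compact. Jentzsch's theorem [26] states that the spectral radius of such an operator is a positive, algebraically simple eigenvalue with positive left and right eigenfunctions, and that the rest of the spectrum has smaller modulus.

By Proposition A, $K_0$ and $\mathcal L$ are norm-analytic in $x$. Hence $\Lambda$ is analytic.

We have $e^{\ell(g_s)}\le C(a+a^{-1})(1+|B_s|)^2$, so (A2) shows that $K_\sigma$ is holomorphic near $\sigma=0$. Let $\Lambda_\sigma$ be its leading eigenvalue there, and put

$$Z_n(\sigma)=\langle K_\sigma^n1,1\rangle=c^n\,\mathbb E\varphi_\sigma(g^{(n)}),\qquad\varphi_\sigma(g)=\int j(g,t)^{1/2+\sigma}\gamma_i(dt).$$

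For small complex $\sigma$, we have $\|K_\sigma^n\|\le C|\Lambda_\sigma|^n$, and $Z_n(\sigma)/\Lambda_\sigma^n$ converges uniformly to a nonzero limit.

The spherical function $\varphi_\sigma$ depends only on $\ell(g)$ and is even in $\sigma$. It satisfies the classical bounds

$$\varphi_0\le\min\{1,\ C(1+\ell)e^{-\ell/2}\},\qquad\varphi_\sigma\ge b\,e^{(\sigma-1/2)\ell}\quad(0\le\sigma\le\tfrac14). \tag{D1}$$

Evenness and convexity give $\log\Lambda_\sigma=\log\Lambda+\varsigma\sigma^2+O(\sigma^4)$ with $\varsigma\ge0$.

In fact $\varsigma>0$. Otherwise, $Z_n(i\tau)/Z_n(0)$ would be the characteristic functions of laws with bounded variances. This would force $|\Lambda_{i\tau}|=\Lambda$ for small $\tau\ne0$. Equality in the triangle inequality would then give a unimodular function $\omega$ such that

$$|\check g'(t)|^{i\tau}\,\omega(\check gt)=e^{i\theta}\omega(t)\quad\text{almost everywhere.}$$

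The last map applied in $\check g$ is $t\mapsto-a/t-B_2$. Varying $B_2$ shows that $\omega$ is constant, and varying $a$ then gives a contradiction. Consequently,

$$\|K_{i\tau}^n\|\le C\Lambda^ne^{-bn\tau^2}\quad\text{for small real }\tau. \tag{D2}$$

For $f\ge0$ in $L^2(\mathbb H)$, set $\bar f(t)^2=\int f(\zeta)^2k_\zeta(t)\,d\mathrm{vol}$, so that $\|\bar f\|=\|f\|$. Insert $1=\int k_\zeta\,d\gamma_i$ and apply the Cauchy–Schwarz inequality in $\zeta$. For $f,h\ge0$ this gives

$$\int f(g\zeta)h(\zeta)\,d\mathrm{vol}\le\int j(g,t)^{1/2}\bar f(gt)\,\bar h(t)\,\gamma_i(dt).$$

If $f$ and $h$ are supported in $\{\ell\le R\}$, the left side vanishes unless $\ell(g)\le2R$. We may then insert on the right the factor

$$\mathbf 1_{|\log j|\le2R}\le CR\int_{-1/R}^{1/R}(1-R|\tau|)\,j^{i\tau}\,d\tau .$$

Average over $g$ and use (D2). For large $R$ we obtain

$$\|\mathcal L^n\|\le C\Lambda^n,\qquad\|\chi_R\mathcal L^n\chi_R\|\le C\Lambda^nR/\sqrt n. \tag{D3}$$

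### 2. The case $\Lambda\le1$ and the bound (5)

Let $h_\zeta(t)=(t-\zeta)/(t-\bar\zeta)$ and $u(\zeta)=\mathbb E\operatorname{Var}(h_\zeta(\Gamma_1)\mid T)$. The function $h_\zeta\circ g$ is a unimodular multiple of $h_{g^{-1}\zeta}$. Apply the Efron–Stein inequality given $T$, followed by Mecke's formula, in two successive generations. The result is

$$u\le\mathcal Lu. \tag{D4}$$

The identity $|h_\zeta(t)-h_\zeta(t')|^2=k_\zeta(t)k_\zeta(t')|h_i(t)-h_i(t')|^2$ gives

$$e^{-2\ell(\zeta)}u(i)\le u(\zeta)\le4e^{-\ell(\zeta)}\int k_\zeta\,d\nu_1.$$

The variable $\log|\Gamma_1|$ has a bounded density, and $\mathbb E|\Gamma_1|^{\pm1/4}<\infty$. Hence $\nu_1$ gives mass at most $C\eta^{1/8}$ to any arc of angular length $\eta$. On the hyperbolic circle of radius $\ell$, the function $u$ thus has mean at most $4e^{-\ell}$ and maximum at most $Ce^{-\ell/8}$. Locally uniformly in $x$, it follows that

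$$\|(1-\chi_R)u\|_2\le Ce^{-R/16},\qquad u(i)\le C\|u\|_2. \tag{D5}$$

Suppose $\Lambda(x_c)\le1$. Then $\mathcal L_{x_c}$ is power-bounded, and $\|\mathcal L_x-\mathcal L_{x_c}\|\le C|x-x_c|$. So $\|\mathcal L_x^n-\mathcal L_{x_c}^n\|\le\frac14$ whenever $n|x-x_c|\le b$. For such $n$, taken large, and $R=b'\sqrt n$, equation (D3) gives $\|\chi_R\mathcal L_x^n\chi_R\|\le\frac12$. By (D4),

$$\|\chi_Ru\|_2\le\tfrac12\|\chi_Ru\|_2+C\|(1-\chi_R)u\|_2 .$$

Therefore $u(i)\le Ce^{-b''\sqrt n}$ at the point $x$.

At $x=x_c$ we may let $n\to\infty$, which shows that $x_c\notin\mathcal E$. For $x\ne x_c$, take $n=\lfloor b/|x-x_c|\rfloor$. If $\Gamma_1\Gamma_1'<0$ and $\eta\le|\Gamma_1|\le1/\eta$, then $|h_i(\Gamma_1)-h_i(\Gamma_1')|\ge\eta$. Thus

$$\mathbb P(\Gamma_1\Gamma_1'<0)\le C\eta^{1/4}+2u(i)/\eta^2 .$$

Optimizing in $\eta$ and using (C3) gives $D\le Cu(i)^{1/18}$. This proves (5) at every point with $\Lambda(x_c)\le1$. The next step shows that all mobility edges are such points.

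### 3. The case $\Lambda>1$

We first construct a function that grows under $\mathcal L$. Fix $\eta>0$. For $\sigma>0$ small compared with $\eta$, (D1) gives

$$c^n\,\mathbb E[\varphi_0(g^{(n)});\ \ell>\eta n]\le C_\sigma e^{-\sigma\eta n/2}Z_n(\sigma)=o(\Lambda^n).$$

Hence $c^n\,\mathbb P(\ell(g^{(n)})\le\eta n)\ge b\Lambda^n$ for large $n$.

The point $g^{(1)}i$ has full support in $\mathbb H$. So it falls within distance $1$ of any prescribed point of $\{\ell\le2\}$ with probability at least some $q>0$. Choosing that point on the geodesic from $i$ to $\zeta$, we obtain

$$\mathbb P\big(\ell(\check g\zeta)\le\max\{\ell(\zeta)-1,1\}\big)\ge q\qquad(\zeta\in\mathbb H).$$

Let $f$ be continuous with $\chi_1\le f\le\chi_2$, and put $m=\lceil\eta n\rceil+1$. On $\{\ell\le2\}$ we have $\mathcal L^{n+m}f\ge b\Lambda^n(cq)^m$. This exceeds $1$ if $\eta$ is small and $n$ is large. Renaming $n+m$ as $n$, we have $\mathcal L^nf>f$ on $\{\ell\le2\}$.

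The sweeping $\hat f$ of the measure $f\,d\mathrm{vol}$ is at most $C\nu_1$. For small $\theta>0$,

$$w=\theta f\,d\mathrm{vol}+(\nu_1-\theta\hat f)$$

is therefore a probability law on $\overline{\mathbb H}$ whose sweeping is $\nu_1$.

Feed independent $w$-distributed messages into the $Z$ vertices of generation $2n$. The event that exactly one of them is nonreal contributes to the root law $\mathcal T^nw$ a density of at least

$$\theta\,\mathbb E\sum_v(1-C\theta)^{Z-1}f(g_v^{-1}\zeta).$$

Here $g_v$ is the map from $v$ to the root in the real process. As $\theta\downarrow0$, the expectation increases to $\mathcal L^nf(\zeta)$, uniformly on $\{\ell\le2\}$ by Dini's theorem. So $\mathcal T^nw\ge\theta f\,d\mathrm{vol}$ for small $\theta$.

Since $\mathcal T^nw$ also sweeps to $\nu_1$, the law $w$ is obtained from $\mathcal T^nw$ by sweeping part of it. Sweeping boundary messages increases the mean of $|h_i|^2$ at the root, by Jensen's inequality. Hence $\int|h_i|^2\,d\mathcal T^{kn}w$ is nonincreasing in $k$. A second application of Jensen's inequality gives

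$$\big\|\mathbb E[h_i(\Gamma_1)\mid\text{tree above generation }2kn]\big\|_2^2\le\int|h_i|^2\,d\mathcal T^{kn}w\le\int|h_i|^2\,dw<1 .$$

Let $k\to\infty$. Since $|h_i(\Gamma_1)|=1$, we obtain $u(i)>0$, so $x\in\mathcal E$.

### 4. Existence of an edge

Number the $2n$ maps of $g^{(n)}$ from the root, with parameters $(a_k,B_{(k)})$. Put $t_{2n}=t$ and $t_{k-1}=-a_k/(B_{(k)}+t_k)$. The derivative of $g^{(n)}$ at $t$ is $\prod_ka_k|B_{(k)}+t_k|^{-2}$.

By (D1), $\varphi_0(g)\le Ce^{-\ell(g)/4}\le C|g'(0)|^{1/4}$. The argument for (A1) gives, uniformly in real $y$,

$$\mathbb E_a\big[a^{1/4}|B+ay|^{-1/2}\big]\le C(dx)^{-1/4}|B|^{-1/2}.$$

Integrate successively from the root and use (A2). This yields $\Lambda(x)\le C_{\alpha,d}\,x^{-1/2}$.

For a lower bound, take $d\ge1$ and $x=d^{3/4}$. Apply Jensen's inequality to $Z_n(0)=c^n\,\mathbb E\,j(g^{(n)},t)^{1/2}$, with $t\sim\gamma_i$. Equation (A2), with $\theta=4/5$ and one extra child, gives $\mathbb E\log|B_{(k)}+t_k|\le C_\alpha$. The endpoint terms $\mathbb E\log(1+t^2)$ and $\mathbb E\log(1+t_0^2)$ are bounded in $n$. Therefore

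$$\log\Lambda\ge\log(\alpha d^2)-\log(dx)-C_\alpha=\tfrac14\log d-C_\alpha' .$$

This is positive for large $d$, which completes the proofs of Theorems 2 and 3.

## Appendix E: Analyticity inside the extended phase

Fix $x_0\in\mathcal E$. Let $\mu_s$ be the law of two copies $(\Gamma_s,\Gamma_s')$ that are conditionally independent given $T$. These laws form a fixed point of the pair recursion, in which both coordinates follow (1) on the same weighted tree. By (B6), $\kappa_2$ is an analytic function of $(x,\mu_1,\mu_2)$. It suffices to prove that $\mu_1$ is analytic in $x$ near $x_0$, in total variation.

Let $\mu_{s,n}$ be the result of $n$ steps of the pair recursion started from independent copies. By martingale convergence, $\mu_{s,n}\to\mu_s$ weakly for every $x$.

### 1. Convergence in total variation at $x_0$

Call a finite measure $\lambda$ on $\mathbb R^2$ *$s$-good* if it has a density and $\|(\lambda-\mu_{s,n})_+\|\to0$. Such a measure is dominated by $\mu_s$.

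There is a nonzero good measure. If the root has two children and one of them is a leaf, then

$$(B,B')=(1-a')(1,1)+a''(y,y'),\qquad(y,y')=-(1/B_{\bar s},1/B'_{\bar s}).$$

For $y\ne y'$ this vector has a density that is $L^1$-continuous in $(y,y')$. The law of $(y,y')$ converges weakly, and its limit charges $\{y\ne y'\}$ because $x_0\in\mathcal E$. Integrating against a continuous cutoff supported off the diagonal gives a good measure.

Next suppose that $\lambda$ is $\bar s$-good with mass $\rho$. Split the Poisson family of children into those drawn from $\lambda\wedge\mu_{\bar s,n}$ and the rest. When the first group is nonempty, its sum has a density that converges in $L^1$. The sum of the rest is independent and converges in law, so the convolution converges in $L^1$. This produces an $s$-good measure of mass $1-e^{-c_s\rho}$.

Finite trees contribute to $\mu_{s,n}$ an increasing measure on the diagonal, whose mass tends to the extinction probability $q_s$. Hence $q_s<1$. Iterating the previous step produces good measures with masses tending to $1-q_s$.

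It follows that $\mu_{s,n}\to\mu_s$ in total variation. Moreover, $\mu_s$ and the law of $(B_s,B_s')$ have densities apart from a diagonal part of mass $q_s$. Strict convexity of the two-generation offspring generating function gives $c\,q_1q_2<1$.

### 2. The linearized pair recursion

Let $\mathcal X$ be the Banach space of complex measures on $\mathbb R^2$ whose variations have absolutely continuous marginals. Two steps of the pair recursion define an analytic map on $\mathcal X$. Its derivative $\mathsf P$ at $\mu_1$ satisfies

$$\mathsf P^nm=c^n\,\mathbb E\,(g^{(n)},\tilde g^{(n)})_*m ,$$

where $\tilde g^{(n)}$ is built from the same weights and the second copies $B'$.

Call one of the $2n$ steps *regular* if its pair $(B,B')$ is drawn from the absolutely continuous part. The derivative of $g^{(n)}$ with respect to the $k$th variable $B$ is a vector field proportional to $(t-y_k)^2$. Here $y_k$ is the image of $0$ under the composition of the first $k-1$ maps. The points $y_k$ are almost surely distinct, because no denominator vanishes. Any three of these fields are therefore linearly independent.

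If at least three steps are regular, it follows that $(g^{(n)},\tilde g^{(n)})$ has a density on $\mathsf G^2$. Thus $\mathsf P^n$ is a compact operator with range in $L^1(\mathbb R^2)$, plus a remainder of norm at most $Cn^2(c\,q_1q_2)^n$. In particular, its essential spectral radius is less than one.

Let $\Pi$ be its spectral projection for $|\lambda|\ge1$ on measures of zero mass. The elements of the range of $\Pi$ have densities, since $\mathsf P^n\to0$ on $\mathcal X/L^1$. They have zero marginals, since marginals evolve by $\mathsf L$. So they lie in the closed span of the products $m\otimes m'$ with $m,m'\in L_0^1$.

### 3. Absence of unstable modes

For bounded $f$, expand $f(\Gamma_1)$ given $T$ in the messages of the root's children. Let $Q(f)$ be the expected total Hoeffding weight of orders at least two.

Fix a bounded function $h$, and define

$$S_k=\mathbb E\sum_{v\text{ in generation }k}\operatorname{Var}\big(\mathbb E[h(\Gamma_1)\mid T,\Gamma_v]\ \big|\ T\big).$$

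Passing from $v$ to its children retains exactly the first-order Hoeffding terms. So $S_k$ is nonincreasing, and Mecke's formula gives

$$c^k\,\mathbb EQ(f_k^h)=S_{2k}-S_{2k+1}\longrightarrow0,$$

where $f_k^h(t)=\mathbb E[h(g^{(k)}t)\mid\text{weights and side trees}]$.

By conditional independence of the two copies,

$$\langle\mathsf P^k(m\otimes m'),h\otimes h'\rangle=c^k\,\mathbb E\Big[\int f_k^h\,dm\int f_k^{h'}\,dm'\Big].$$

This tends to zero whenever $m$ and $m'$ belong to the linear space

$$\mathcal D=\Big\{m\in L_0^1:\ \Big|\int f\,dm\Big|^2\le C_mQ(f)\text{ for all bounded }f\Big\}.$$

We claim that $\mathcal D$ is dense in $L_0^1$. Consider a root whose children are a tail and two arbitrary subtrees. As in Appendix C, this gives $Q(f)\ge b\,\mathbb E|X(f)|^2$, where $X(f)=\Delta_1\Delta_2f(\Gamma)$. For each bounded random variable $Y$, the functional $f\mapsto\mathbb E[YX(f)]$ is represented by an element of $\mathcal D$.

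Suppose $f\in L^\infty$ annihilates $\mathcal D$. Then $X(f)=0$ almost surely. The tail message has a positive density on $\mathbb R$. So does each message difference, conditioned to be nonzero, because it is symmetric and contains an independent factor $a$. Thus, for almost every $a$, the bounded function $F(t)=f(-a/t)$ satisfies

$$F(t+r+r')-F(t+r)-F(t+r')+F(t)=0$$

for almost every $(t,r,r')$. It is therefore affine, and hence constant. The Hahn–Banach theorem proves the claim.

By (A4), $\Pi$ annihilates all products $m\otimes m'$, and hence its own range. So $\Pi=0$.

Thus $\mu_1(x_0)$ is an attracting fixed point among measures of mass one. It has an analytic continuation in $x$, which attracts a fixed ball around $\mu_1(x_0)$ for all $x$ near $x_0$. By the first step, some $\mu_{1,2n}(x_0)$ lies inside this ball. By continuity, so does $\mu_{1,2n}(x)$ for $x$ near $x_0$. The weak limit $\mu_1(x)$ of its iterates must then be the analytic continuation. This completes the proof of Theorem 1. ∎
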